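# Linear Programming Attacks on Aggregate Counts: An Erasure Identity for Unbiased Preferences and the Optimal Ratio for Every Bias

Claude

*Autonomous unpublished manuscript*

A platform that records only the total views of each article can still learn what each user likes, because it decides who is shown what. Su and Lu [Su and Lu] showed that, when a fraction $\epsilon$ of $n$ users like a topic, about $\sqrt{\epsilon(1-\epsilon)}\,n$ articles suffice, with $O(1)$ articles per user and a linear-time message passing decoder. Their benchmark was linear programming (LP) on dense Gaussian matrices, which a platform cannot use. This leaves three questions. What does LP achieve on sparse designs? Does message passing lose anything against it? How few articles can LP work with?

We study these questions for exact counts and independent binary preferences. For unbiased preferences ($\epsilon=1/2$) we show that, on every matrix, LP leaves a user undetermined with exactly the probability that optimal erasure decoding fails on that coordinate at erasure rate $1/2$. This gives an explicit LP threshold for every bounded degree distribution pair.

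Still for $\epsilon=1/2$, suppose that each user receives at most $d$ articles and that all but $o(n)$ users must be recovered. We prove that message passing on the best design needs asymptotically no more articles than LP on the best design, for every $d$. The common ratio of articles to users is $\frac12+(1+o(1))2^{-2d-1}$ as $d\to\infty$.

Finally, for every $\epsilon$, the optimal ratio for LP over all real matrices is $2\epsilon(1-\epsilon)$. Any larger ratio is achieved with $O(1)$ articles per user and in linear time. These are limits of LP, not of all decoders.

## 1. PROBLEM FORMULATION

The preferences $p_1,\dots,p_n\in\{0,1\}$ are independent, with $\mathbb P(p_i=1)=\epsilon\in(0,1)$. The provider fixes an $m\times n$ matrix $A$, independently of $p$, and observes $r=Ap$. Rows are articles and the columns $A_1,\dots,A_n$ are users. The *ratio* is $m/n$, and the *load* is the largest number of nonzero entries in a column. A *push design* is a matrix with entries in $\{0,1\}$.

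We consider two decoders.

**Linear programming.** Let
$$\mathcal P=\{x\in[0,1]^n: Ax=r\},\qquad U=\{i: x_i\ne p_i\text{ for some }x\in\mathcal P\}.$$
LP determines exactly the users outside $U$. A linear objective fixed in advance, as in binary basis pursuit [Keiper et al. 2017], is worth at most one more row for exact recovery. Indeed, if $p$ uniquely minimizes $c\cdot x$ over $\mathcal P$, then $U=\emptyset$ once the row $c$ is appended to $A$.

**Message passing.** On a push design, subtract the resolved users from every count. If the remaining count of an article is zero, or equals its number of unresolved users, resolve all those users. Repeat until no user can be resolved.

This takes time linear in the number of pushes. It is the peeling form of exchanging upper and lower bounds on binary values [Lu et al. 2008; Mashauri et al. 2023]. The extended abstract of Su and Lu does not list its update rules, so "message passing" below always means this rule. Each step is valid throughout $\mathcal P$, so no user of $U$ is ever resolved.

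### 1.1 Formulation as an Erasure Decoding Problem

Regard $A$ as the parity-check matrix of a code over $\mathbb R$. Let $E_q$ contain each user independently with probability $q$. For a set $E$ of users, let $\operatorname{nul}(E)=|E|-\operatorname{rank}(A_j:j\in E)$. Define
$$e_i(q)=\mathbb P\big(A_i\in\operatorname{span}\{A_j:j\in E_q\setminus\{i\}\}\big),\qquad \nu(q)=\mathbb E\operatorname{nul}(E_q).$$
Thus $e_i(q)$ is the probability that optimal erasure decoding cannot recover coordinate $i$, given that it is erased.

Adding $i$ to a set raises its nullity by one exactly when $A_i$ is already spanned. Hence $\nu'=\sum_ie_i$. Each $e_i$ is nondecreasing, so $\nu$ is convex, and $\nu(0)=0$.

## 2. CONTRIBUTIONS

The first result needs no randomness, sparsity or general position in $A$.

**THEOREM 1. Erasure Identity.** *Let $A$ be any real matrix and let $\epsilon_0=\min(\epsilon,1-\epsilon)$. For every user $i$,*
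$$e_i(\epsilon_0)\le\mathbb P(i\in U)\le e_i(1-\epsilon_0).$$
*In particular, if $\epsilon=1/2$, then $\mathbb P(i\in U)=e_i(1/2)$. In that case also $\mathbb P(|U|\ge t)\ge\mathbb P(\operatorname{nul}(E_{1/2})\ge t)$ for every $t$.*

**DEFINITION 1. Random push.** *Let $\Lambda(x)=\sum_{k\ge1}\Lambda_kx^k$ and $R(x)=\sum_{k\ge2}R_kx^k$ be polynomials giving the fractions of users and of articles of each degree. The edge-perspective pair is $\lambda=\Lambda'/\Lambda'(1)$, $\rho=R'/R'(1)$, and the ratio is $\beta=\Lambda'(1)/R'(1)$. A random push is a uniform simple bipartite graph with prescribed bounded degrees whose empirical distributions converge to $\Lambda$ and $R$.*

For $u\in[0,1]$ put
$$g(u)=\Lambda\big(1-\rho(1-u)\big),\qquad h(u)=\beta\big[1-R(1-u)-uR'(1-u)\big],$$
$$\phi_q(u)=q\,g(u)-h(u),\qquad q^*=\inf_{0<u\le1}\frac{h(u)}{g(u)}.$$

**THEOREM 2. Phase Transition.** *Let $\epsilon=1/2$, let $A$ be a random push, and let $n\to\infty$.*

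*(i) If $\phi_{1/2}$ has a unique maximizer $u^*$ on $[0,1]$, then $\mathbb E|U|/n\to g(u^*)$.*

*(ii) If $q^*>1/2$, then $\mathbb E|U|=o(n)$. If, in addition, every user has degree at least three, then $\mathbb P(U=\emptyset)\to1$.*

*(iii) If $q^*<1/2$, then $\mathbb P(|U|\ge cn)\to1$ for some $c>0$.*

For example, take three articles per user. Numerical evaluation gives $q^*\approx0.591$ with five users per article and $q^*\approx0.488$ with six.

We next optimize over all designs of a given load.

**DEFINITION 2. Optimal ratios at load $d$.** *Let $\epsilon=1/2$. Let $\beta_{\rm LP}(d)$ be the infimum of those $\beta$ for which some sequence of real matrices, with $n\to\infty$, load at most $d$ and ratio at most $\beta$, has $\mathbb E|U|=o(n)$. Define $\beta_{\rm MP}(d)$ in the same way, using push designs and the users left unresolved by message passing.*

**THEOREM 3. Message Passing Matches LP.** *For $\epsilon=1/2$ and every $d\ge1$,*
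$$\beta_{\rm MP}(d)=\beta_{\rm LP}(d)\ge\frac1{2(1-4^{-d})}.$$
*As $d\to\infty$, the common value is $\frac12+(1+o(1))\,2^{-2d-1}$.*

The last result holds for every bias.

**THEOREM 4. Optimal Ratio for LP.** *Fix $\epsilon\in(0,1)$.*

*(i) If $\beta<2\epsilon(1-\epsilon)$, there is $c>0$ such that, for all large $n$, every real matrix with $m\le\beta n$ satisfies $\mathbb P(|U|\le cn)\le e^{-cn}$.*

*(ii) If $\beta>2\epsilon(1-\epsilon)$, then for all large $n$ there is a push design with $m\le\beta n$ and load bounded in terms of $\epsilon$ and $\beta$ such that, with probability tending to one, $U=\emptyset$ and $p$ is computed in time $O(n)$.*

The ratio $2\epsilon(1-\epsilon)$ equals $\sqrt{\epsilon(1-\epsilon)}$ at $\epsilon=1/2$ and is strictly smaller elsewhere. The load in (ii) is a very large constant.

### Comparison to Compressed Sensing

Gaussian thresholds for binary basis pursuit appear in [Keiper et al. 2017; Stojnic 2016]. For columns in general position and $\epsilon=1/2$, the threshold $m=n/2$ follows from Wendel's theorem [Wendel 1962; Donoho and Tanner 2010; Mangasarian and Recht 2011]. Bounded-degree matrices are far from general position, and to our knowledge their LP thresholds were not known for general degree distributions.

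Theorem 1 has two classical relatives. The number of cells of a hyperplane arrangement depends only on ranks of subsets [Winder 1966; Zaslavsky 1975]. Reachability in a randomly oriented graph has the same probability as connection in percolation at $1/2$ [McDiarmid 1981]. Our proof carries McDiarmid's coordinate-by-coordinate replacement over to convex cones.

Theorem 4(i) adapts the random sampling method of [Clarkson and Shor 1989] and the use of two opposite objectives in bounds on levels of arrangements [Wagner 2006]. The extremal matrix is the classical moment curve.

### Comparison to Erasure Codes and Counter Braids

The number $q^*$ is the familiar threshold of optimal erasure decoding [Richardson and Urbanke 2008]. Its validity over $\mathbb R$ comes from [Coja-Oghlan et al. 2023]. Theorem 2 shows that it also governs LP recovery.

Theorem 3 uses spatial coupling [Kudekar et al. 2011] and a potential function argument in the manner of [Yedla et al. 2014]. Coupling has been applied to Counter Braids [Rosnes and Graell i Amat 2016] and to binary counts [Mashauri et al. 2023] to improve particular ensembles. Here we start from an arbitrary finite real matrix and transfer its LP performance to message passing. Lemma 2 is in the spirit of the graph cover inequalities of [Ruozzi 2012]. The lower bound in Theorem 3 is the density argument of [Sason and Urbanke 2003].

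### Comparison to Coin Weighing

Decoders that use integrality can beat LP. Disjoint copies of the designs of [Lindström 1965] reach any positive ratio at sufficiently large load. We borrow Lindström's inclusion–exclusion construction in Theorem 4(ii).

## 3. PROOF OF THE ERASURE IDENTITY

For $K=(K_1,\dots,K_n)$ with each $K_j\in\{\mathbb R_{\ge0},\mathbb R_{\le0},\mathbb R,\{0\}\}$, define the convex cone
$$C(K)=\{z:Az=0,\ z_j\in K_j\text{ for all }j\}.$$
Take $K_j=\mathbb R_{\ge0}$ when $p_j=0$ and $K_j=\mathbb R_{\le0}$ when $p_j=1$. Then $C(K)$ is the cone of feasible directions of $\mathcal P$ at $p$. So $i\in U$ exactly when some $z\in C(K)$ has $z_i\ne0$.

Condition on $p_i=0$; the other case is the same with signs reversed. Let $\chi$ indicate that some $z\in C(K)$ has $z_i>0$. Fix $j\ne i$ and regard $\chi$ as a function of $K_j$ alone. We claim that
$$\chi(\mathbb R_{\ge0})+\chi(\mathbb R_{\le0})=\chi(\mathbb R)+\chi(\{0\}).\tag{1}$$
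Clearly $\chi(\mathbb R)$ is the maximum of the two terms on the left, and $\chi(\{0\})$ is at most their minimum. If both terms equal one, their witnesses $z,z'$ satisfy $z_j\ge0\ge z'_j$. Some convex combination of them has $j$th coordinate zero and $i$th coordinate positive. Hence $\chi(\{0\})$ equals the minimum, which proves (1).

By (1), replacing a fair choice between the two half-lines by a fair choice between $\mathbb R$ and $\{0\}$ preserves $\mathbb E\chi$. For $\epsilon=1/2$, make this replacement for each $j\ne i$ in turn. At the end, $\chi=1$ exactly when $A_i$ is spanned by the columns with $K_j=\mathbb R$. Thus $\mathbb P(i\in U)=e_i(1/2)$.

For general $\epsilon$, each $K_j$ is a fair half-line with probability $2\epsilon_0$ and a fixed half-line otherwise. Shrinking the fixed half-lines to $\{0\}$ can only lower $\chi$, and enlarging them to $\mathbb R$ can only raise it. The same replacement then gives the two bounds.

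For the last assertion, let $\chi$ indicate $\dim C(K)\ge t$. The cone with $K_j=\mathbb R$ is the union of the two half-line cones, so $\chi(\mathbb R)$ is again the maximum. Also $\chi(\{0\})$ is at most the minimum. Thus (1) holds with "$\ge$" for every $j$. Replacing all coordinates gives
$$\mathbb P(\dim C(K)\ge t)\ge\mathbb P(\operatorname{nul}(E_{1/2})\ge t).$$
Since $|U|\ge\dim C(K)$, Theorem 1 follows. ∎

By convexity of $\nu$, for $\epsilon=1/2$ and $0<\gamma\le1/2$,
$$2\nu(1/2)\ \le\ \mathbb E|U|=\nu'(1/2)\ \le\ \nu(1/2+\gamma)/\gamma.\tag{2}$$

**Example: marginal tables.** Index the users by $\{0,1\}^D$. For each set of at most $s$ attributes, publish the count over the users who have all of them. This is a parity-check matrix of a Reed–Muller code. Suppose its ratio tends to $\beta\in(1/2,1)$ as $D\to\infty$.

Reed–Muller codes achieve erasure capacity [Kudekar et al. 2017], and the real rank of a 0/1 matrix is at least its binary rank. Hence $\nu(q)=o(n)$ for $q<\beta$. By (2), LP recovers all but $o(n)$ unbiased preferences from these marginals. By Theorem 4(i), it cannot do so when $\beta<1/2$.

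## 4. PROOF OF THE PHASE TRANSITION

We use the following published result.

**Rank formula** [Coja-Oghlan et al. 2023, Theorem 1.1]. *Consider a random 0/1 matrix whose column and row degrees are bounded nonnegative integer random variables, with positive means and generating functions $D$ and $K$. Over any field, its nullity per column converges in probability to*
$$\max_{0\le\alpha\le1}\ D\!\left(1-\frac{K'(\alpha)}{K'(1)}\right)-\frac{D'(1)}{K'(1)}\big(1-K(\alpha)-(1-\alpha)K'(\alpha)\big).$$

The formula is stated there for sampled degrees and simple graphs. It transfers to prescribed bounded degrees in the standard way. Changing one edge changes the rank by $O(1)$. In the configuration model the rank is therefore exponentially concentrated, and altering $o(n)$ degrees moves its mean by $o(n)$. The graph is simple with probability bounded away from zero, so conditioning on simplicity does not change the limit.

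A *stopping set* is a set of users that no article meets in exactly one user. The following fact is standard.

**LEMMA 1.** *If every user of a random push has degree at least three, there is $\alpha>0$ such that, with probability tending to one, no nonempty stopping set has size at most $\alpha n$.*

*Proof.* Work in the configuration model. A set of $s$ users has $e$ edges, where $3s\le e=O(s)$. If it is a stopping set, these edges end in at most $e/2$ articles. For $s\le\alpha n$ and $\alpha$ small, this has probability at most
$$\binom m{\lfloor e/2\rfloor}(C_1e/n)^e\le(C_2s/n)^{3s/2}.$$
Summing over all sets gives $\sum_{1\le s\le\alpha n}(C_3s/n)^{s/2}=o(1)$. ∎

*Proof of Theorem 2.* Fix $q\in(0,1)$. In the configuration model, the submatrix on $E_q$ is again a configuration model once its degrees are given. It has $(q+o(1))n$ columns, and its limiting generating functions are $D=\Lambda$ and $K(\alpha)=R(1-q+q\alpha)$. Substituting $u=q(1-\alpha)$ in the rank formula gives
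$$\operatorname{nul}(E_q)/n\ \to\ \max_{0\le u\le q}\phi_q(u)\quad\text{in probability}.$$
Moreover,
$$\phi_q'(u)=\Lambda'(1)\,\rho'(1-u)\,\big[q\lambda(1-\rho(1-u))-u\big].\tag{3}$$
This is negative for $q<u<1$, so the limit equals $\nu_\infty(q):=\max_{0\le u\le1}\phi_q(u)$.

Averaged over $A$, the convex functions $\nu/n$ thus converge to $\nu_\infty$. If $\phi_{1/2}$ has a unique maximizer $u^*$, then $\nu_\infty$ is differentiable at $1/2$ with derivative $g(u^*)$. Derivatives of convex functions converge wherever the limit is differentiable, so (2) gives (i).

If $q^*>1/2$, the unique maximizer is $0$, and $g(0)=0$. The set $U$ is a stopping set, since an article with exactly one user in $U$ would determine that user. Markov's inequality and Lemma 1 now give (ii).

If $q^*<1/2$, then $\nu_\infty(1/2)>0$, and the last assertion of Theorem 1 gives (iii). ∎

**Fractional preferences.** Suppose each preference lies in $(0,1)$ with probability $\kappa<1$ and is otherwise a fair bit. This is the hypercube problem of [Donoho and Tanner 2010]. Fractional users have $K_j=\mathbb R$, so the replacement of Section 3 produces erasure rate $q=(1+\kappa)/2$. Treating $z_i>0$ and $z_i<0$ separately gives $e_i(q)\le\mathbb P(i\in U)\le2e_i(q)$, and the dimension bound holds with $E_q$. Hence (ii) and (iii) hold with $1/2$ replaced by $(1+\kappa)/2$.

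## 5. PROOF THAT MESSAGE PASSING MATCHES LP

Throughout this section $\epsilon=1/2$. The inequality $\beta_{\rm LP}(d)\le\beta_{\rm MP}(d)$ is immediate. The reverse inequality follows from the next statement, on letting $\eta\to0$, $\delta=\sqrt\eta$ and $\gamma\to0$.

**PROPOSITION 1.** *Let $A$ be a real $m\times n$ matrix of load at most $d$ with $\mathbb E|U|\le\eta n$. For all $\delta\in(0,1)$ and $\gamma>0$, there are arbitrarily large push designs of load at most $d$ and ratio at most $\frac m{(1-\delta)n}+\gamma$ on which message passing leaves an expected fraction at most $\eta/\delta+\gamma$ of the users unresolved.*

We build a spatially coupled cover of $A$. If message passing stalls on many users, the cover contains a set of erased users that substantially outnumber their articles. We first show that no cover of $A$ has such a set on average.

### 5.1 Covers

Let $G$ be the bipartite graph of the nonzero entries of $A$, and let $|G|$ be its number of edges. A *$k$-cover* of $G$ replaces each node by $k$ copies and each edge by a perfect matching between the corresponding copies. Write $\partial S$ for the set of articles adjacent to a set $S$ of users.

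**LEMMA 2.** *In any $k$-cover of $G$, let $\tilde E$ contain each user independently with probability $1/2$. Then*
$$\mathbb E\max_{S\subseteq\tilde E}\big(|S|-|\partial S|\big)\le k\,\nu(1/2).$$

*Proof.* The function $|S|-|\partial S|$ is supermodular. Taking the union and intersection of two maximizers shows that its maximum over $S\subseteq\tilde E$ is supermodular in $\tilde E$.

Fix a user $i$ of $G$, and condition on $\tilde E$ outside the copies of $i$. Include the copies of $i$ independently with probability $s$. The expected maximum is convex in $s$, because its second derivative is a sum of nonnegative second differences. Its value at $1/2$ is therefore at most the average of its values at $0$ and $1$.

Do this for each $i$ in turn. It then suffices to prove the bound when $\tilde E$ consists of all copies of the users in $E_{1/2}$.

For $S\subseteq\tilde E$, let $S_j$ be the set of users of $G$ with at least $j$ copies in $S$. Every article in $\partial S_j$ has at least $j$ copies in $\partial S$. The columns of $S_j$ have rank at most $|\partial S_j|$. Hence
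$$|S|-|\partial S|\le\sum_{j=1}^k\big(|S_j|-|\partial S_j|\big)\le k\operatorname{nul}(E_{1/2}).\qquad∎$$

### 5.2 The Push Algorithm and Its Density Evolution

Fix positive integers $w,L,M$. Place $wM$ copies of each node of $G$ at every position in $\mathbb Z$. Independently for each edge $(i,a)$, split the copies of $i$ and of $a$ at each position uniformly into $w$ groups of size $M$. For $0\le s<w$, match group $s$ of $i$ at position $z$ uniformly to group $s$ of $a$ at position $z-s$.

This gives an infinite cover of $G$. As $M\to\infty$, a neighborhood of fixed radius becomes a tree, with independent uniform offsets $s$ on its edges.

The push design keeps each user at positions $1,\dots,L$ independently with probability $1-\delta$. It keeps the articles at positions $2-w,\dots,L$. Its load is at most $d$, and as $M\to\infty$ its ratio converges in probability to
$$\frac{L+w-1}{L}\cdot\frac m{(1-\delta)n}.\tag{4}$$

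For vectors $u,v$ with entries in $[0,1]$, indexed by the edges of $G$, define
$$Q(v)=\sum_i\prod_{a\sim i}v_{ia},\qquad \Gamma(u)=\sum_a\Big[\sum_{i\sim a}u_{ia}-1+\prod_{i\sim a}(1-u_{ia})\Big].$$
Their gradients are
$$\nabla Q(v)_{ia}=\prod_{b\sim i,\ b\ne a}v_{ib},\qquad \nabla\Gamma(u)_{ia}=1-\prod_{j\sim a,\ j\ne i}(1-u_{ja}),$$
and both are coordinatewise nondecreasing. Put
$$H(u)=\langle u,\nabla\Gamma(u)\rangle-\Gamma(u).$$
This is the sum, over articles $a$, of the probability that at least two of a family of independent events with probabilities $(u_{ia})_{i\sim a}$ occur.

Let $q_z=0$ for $z\le0$, let $q_z=(1-\delta)/2$ for $1\le z\le L$, and let $q_z=1/2$ for $z>L$. Starting from $u_z^0=q_z\mathbf 1$, iterate
$$\bar u_y^t=\frac1w\sum_{s=0}^{w-1}u^t_{y+s},\qquad v_y^t=\nabla\Gamma(\bar u_y^t),\qquad \bar v_z^t=\frac1w\sum_{s=0}^{w-1}v^t_{z-s},\qquad u_z^{t+1}=q_z\nabla Q(\bar v_z^t).\tag{5}$$
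By induction, these vectors are nonincreasing in $t$ and nondecreasing in position. We drop the superscript for their limits as $t\to\infty$. As the position tends to $+\infty$, these limits converge to vectors $u_\infty$ and $v_\infty=\nabla\Gamma(u_\infty)$.

**LEMMA 3.** *For fixed $w,L,t$, message passing on the push design leaves an expected fraction at most $Q(\bar v^t_{L+1})/n+o(1)$ of the users unresolved, as $M\to\infty$.*

*Proof.* Define *pending* messages as follows.

- In round $0$, every kept user is pending toward each of its articles.
- In round $t$, an article is pending toward user $i$ if some user $j$ with $p_j\ne p_i$ is pending toward it.
- In round $t+1$, a kept user is pending toward an article if all its other articles were pending toward it in round $t$.

When the decoder stops, each article with an unresolved user has unresolved users of both values. By induction, all messages to and from a finally unresolved user are pending in every round.

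On a tree, the branches at a user are independent given its preference. Flipping all preferences shows that the probability of a pending message into a user does not depend on that user's preference. A neighbor $j$ of $i$ at a position in $1,\dots,L$ is kept and has $p_j\ne p_i$ with probability $(1-\delta)/2$.

Hence the probability that $j$ differs from $i$ and is pending toward their common article follows (5), with $q_z$ replaced by $0$ for $z>L$. Monotonicity in $q$ and in position gives the bound. ∎

### 5.3 Two Bounds on the Fixed Point

**LEMMA 4.** $\quad\frac12Q(v_\infty)-H(u_\infty)\ge\frac\delta2Q(\bar v_{L+1})-n|G|/w.$

*Proof.* Since $\nabla Q$ is monotone and $u_z=q_z\nabla Q(\bar v_z)$,
$$q_{z+1}Q(\bar v_{z+1})-q_zQ(\bar v_z)\ \ge\ (q_{z+1}-q_z)Q(\bar v_{z+1})+\langle u_z,\bar v_{z+1}-\bar v_z\rangle.\tag{6}$$
Every coordinate of $\bar u_y-\bar u_{y-1}$ lies in $[0,1/w]$. Therefore every coordinate of $v_y-v_{y-1}$ lies in $[0,n/w]$. Since $\nabla\Gamma$ is monotone,
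$$\Gamma(\bar u_y)-\Gamma(\bar u_{y-1})\ \ge\ \langle v_{y-1},\bar u_y-\bar u_{y-1}\rangle\ \ge\ \langle v_y,\bar u_y-\bar u_{y-1}\rangle-\frac nw\|\bar u_y-\bar u_{y-1}\|_1.\tag{7}$$

Sum (6) and (7) over $\mathbb Z$. All vectors vanish far to the left, so the left sides add up to $\frac12Q(v_\infty)+\Gamma(u_\infty)$. Rearranging nonnegative terms gives
$$\sum_y\langle v_y,\bar u_y-\bar u_{y-1}\rangle=\sum_z\langle\bar v_{z+1},u_{z+1}-u_z\rangle.$$
Together with the inner products in (6), this telescopes to $\langle u_\infty,v_\infty\rangle$.

The norms in (7) add up to at most $|G|$. The terms $(q_{z+1}-q_z)Q(\bar v_{z+1})$ are nonnegative, and the one with $z=L$ equals $\frac\delta2Q(\bar v_{L+1})$. ∎

**LEMMA 5.** $\quad\frac12Q(v_\infty)-H(u_\infty)\le\nu(1/2).$

*Proof.* In the infinite cover, erase each user at position $z$ independently with probability $q_z$. Run the usual erasure messages.

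- In round $0$, the erased users send erasures.
- An article sends an erasure along an edge if it receives one along another edge.
- In the next round, an erased user sends an erasure along an edge if it received erasures along all its other edges.

The set of erasure messages shrinks from round to round. As $M\to\infty$, their probabilities follow (5).

Let $S$ consist of the erased users at positions $L+1,\dots,L+\ell$ that receive only erasures in round $t$. An article adjacent to $i\in S$ receives an erasure in round $t$ from a user other than $i$. It also receives one from $i$ in round $t+1$, and hence in round $t$. So every article of $\partial S$ receives at least two erasures in round $t$. It follows that
$$\liminf_{M\to\infty}\frac{\mathbb E(|S|-|\partial S|)}{wM}\ \ge\ \sum_{z=L+1}^{L+\ell}\tfrac12Q(\bar v_z^t)-\sum_{y=L+2-w}^{L+\ell}H(\bar u_y^t).$$

Consider the users at these $\ell$ positions and the articles at these $\ell+w-1$ positions. By adding users, extend each partial matching between them to a perfect matching. The result is an $(\ell+w-1)wM$-cover of $G$. By Lemma 2, the left side above is at most $(\ell+w-1)\nu(1/2)$. Let $t\to\infty$, divide by $\ell$, and let $\ell\to\infty$. ∎

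*Proof of Proposition 1.* By (2), $\nu(1/2)\le\eta n/2$. Lemmas 4 and 5 then give
$$\frac{Q(\bar v_{L+1})}n\le\frac\eta\delta+\frac{2|G|}{\delta w}.$$
Choose $w$, $L$, $t$ and $M$ large, in that order, and apply (4) and Lemma 3. The number of kept users is concentrated, so some realization of the design satisfies both required bounds. ∎

### 5.4 The Value of the Optimal Ratio

**Lower bound.** Let row $a$ have $k_a$ nonzero entries, so that $\sum_ak_a\le dn$. Since $\operatorname{nul}(E)\ge|E|-|\partial E|$, Jensen's inequality gives
$$\nu(1/2)\ge\frac n2-\sum_a(1-2^{-k_a})\ge\frac n2-m\big(1-2^{-dn/m}\big).$$
If $\mathbb E|U|=o(n)$, the left side is $o(n)$ by (2). This first gives $m\ge(\frac12-o(1))n$, and then $m(1-4^{-d})\ge(\frac12-o(1))n$.

**Upper bound.** Fix $\gamma>0$, let $d$ be large, and put $\beta=\frac12\big(1+(1+\gamma)4^{-d}\big)$. Take a random push with user degree $d$ and with article degrees $2d-1$ and $2d$, mixed to have mean $d/\beta$. The fraction of articles of degree $2d-1$ is $O(d4^{-d})$.

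By Theorem 2(i), it suffices to show that $0$ is the only maximizer of $\phi=\phi_{1/2}$. Suppose $u>0$ is a maximizer, so that $\phi(u)\ge\phi(0)=0$. Write $\sigma=\rho(1-u)$. By (3), $u=\frac12(1-\sigma)^{d-1}$.

*Case $u\le1/4$.* Let $B$ be binomial with success probability $u$ and a number of trials drawn from $R$. Then
$$h(u)=\beta\,\mathbb P(B\ge2),\qquad \tfrac12g(u)=u(1-\sigma)=\frac\beta d\,\mathbb E\big[B\,\mathbf 1_{B\ge2}\big].$$
Conditioning on the position of the second success gives $\mathbb E[B\mid B\ge2]\le2+2du<d$. Hence $\phi(u)<0$.

*Case $u>1/4$.* Now $\sigma\le(3/4)^{2d-2}$, so $u=\frac12-o(1/d)$ and $R(1-u)=(1+o(1))4^{-d}$. Using $\beta R'(1-u)=d\sigma$, we get
$$\phi(u)=\tfrac12\big[(1-\sigma)^d+d\sigma(1-\sigma)^{d-1}\big]-\beta\big(1-R(1-u)\big)\le\tfrac12-\beta\big(1-(1+o(1))4^{-d}\big)<0.$$

Both cases contradict $\phi(u)\ge0$. Since $\gamma$ was arbitrary, Theorem 3 follows. ∎

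## 6. PROOF OF THE OPTIMAL RATIO

Put $s_i=1-2p_i$. For each $i\notin U$, Farkas' lemma gives a vector $y\in\mathbb R^m$ with $s_jA_j\cdot y\ge0$ for all $j$, and with strict inequality for $j=i$. Adding these vectors gives a single $y$ such that
$$s_iA_i\cdot y>0\quad\text{for all }i\notin U.\tag{8}$$
Conversely, if some $y$ satisfies these strict inequalities for every user, then $U=\emptyset$. Indeed, for $x\in\mathcal P$, the sum $\sum_i(A_i\cdot y)(x_i-p_i)$ is zero and has nonnegative terms.

### 6.1 Converse

By symmetry assume $\epsilon\le1/2$. For each $p\in\{0,1\}^n$, fix a vector $y$ satisfying (8). Perturb $A$ so that all its square submatrices are nonsingular, while keeping these finitely many strict inequalities. From now on $A$ denotes the perturbed matrix, and $U$ still refers to the original one.

Let $\mathcal T$ be the set of patterns $p$ whose cone
$$\{y:s_iA_i\cdot y>0\text{ for all }i\}$$
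is nonempty. Moving $y$ slightly in (8) shows that every $p$ is within Hamming distance $|U|$ of $\mathcal T$.

It suffices to prove $\mathbb P(p\in\mathcal T)\le e^{-c'n}$ for some $c'>0$ depending only on $\epsilon$ and $\beta$. One flip changes the probability of a pattern by a factor of at most $1/\epsilon$, so for small $c$ we then have
$$\mathbb P(|U|\le cn)\le e^{-c'n}\sum_{k\le cn}\binom nk\epsilon^{-k}\le e^{-cn}.$$

**Reduction to bounded cells.** Given a pattern in $\mathcal T$, let $t\ge0$ be least such that its cone meets $\mathbb R^{t+1}$, the span of the first $t+1$ coordinates. On this intersection $y_{t+1}$ never vanishes, so it has a constant sign $\tau$. The slice $y_{t+1}=\tau$ is a cell of an arrangement of $n$ affine hyperplanes in $\mathbb R^t$. Exactly $t$ hyperplanes pass through each vertex of this arrangement.

The cell is bounded. Otherwise some nonzero $y\in\mathbb R^t$ satisfies all the homogeneous inequalities weakly. At most $t-1$ of them are tight, and their normals in $\mathbb R^t$ are independent. We could then move $y$ within $\mathbb R^t$ to make them all strict, contradicting the choice of $t$.

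There are $2m$ choices of $(t,\tau)$. Fix one, together with a generic linear objective on $\mathbb R^t$.

**A sampling inequality.** At a vertex $v$, expand the objective in the $t$ normals of the hyperplanes through $v$. All coefficients are nonzero. Let $j$ be the number of negative coefficients, and let $\ell$ be the number of users with $A_i\cdot v<0$.

Exactly one cell has $v$ as its minimizer. The pattern of that cell has $j+\ell$ ones, so its probability is
$$W_v=\epsilon^{j+\ell}(1-\epsilon)^{n-j-\ell}.$$
Every bounded cell arises in this way.

Fix $0<b<\epsilon$. Independently for each user, impose $A_i\cdot y\ge0$ with probability $1-\epsilon$, impose $A_i\cdot y\le0$ with probability $b$, and otherwise impose nothing. Suppose that each hyperplane through $v$ receives the constraint with the sign of its coefficient, and that no imposed constraint is violated at $v$. Then $v$ is the unique minimizer of the objective under the imposed constraints. This event has probability
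$$b^j(1-\epsilon)^{t-j}\,\epsilon^\ell(1-b)^{n-t-\ell},$$
and these events are disjoint for different vertices. The opposite objective gives the same statement with $j$ replaced by $t-j$. With $j^*=\min(j,t-j)$, we conclude that
$$\sum_vb^{j^*}(1-\epsilon)^{t-j^*}\,\epsilon^\ell(1-b)^{n-t-\ell}\le2.\tag{9}$$

**Comparison of weights.** Put $\theta=b/\epsilon$ and $\omega=(1-b)/(1-\epsilon)$. Since $b<\epsilon\le1/2$, we have $\omega>1$ and $\theta\omega\le1$. We also have
$$\epsilon^j(1-\epsilon)^{t-j}\le\epsilon^{j^*}(1-\epsilon)^{t-j^*}.$$
Hence the term of $v$ in (9) is at least $W_v\,\theta^{j^*}\omega^{n-t-\ell}$.

Suppose $j+\ell\le(\epsilon+\gamma)n$. Using $j^*\le j$, $j^*\le\beta n/2$ and $t\le\beta n$, we obtain
$$\theta^{j^*}\omega^{n-t-\ell}\ \ge\ (\theta\omega)^{j^*}\omega^{n-t-(j+\ell)}\ \ge\ \Big[(\theta\omega)^{\beta/2}\,\omega^{1-\beta-\epsilon-\gamma}\Big]^n.$$
At $b=\epsilon-\xi$, the logarithm of the bracket is
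$$\xi\,\frac{\epsilon(1-\epsilon-\gamma)-\beta/2}{\epsilon(1-\epsilon)}+O(\xi^2).$$
Since $\beta<2\epsilon(1-\epsilon)$, we can choose $\gamma>0$ and then $\xi>0$ so that this is a positive constant $c_1$. Summing (9) over $(t,\tau)$ gives
$$\mathbb P(p\in\mathcal T)\le4m\,e^{-c_1n}+\mathbb P\Big(\sum_ip_i>(\epsilon+\gamma)n\Big).$$
Hoeffding's inequality completes the proof of (i). ∎

### 6.2 Achievability

Write $\beta_0=2\epsilon(1-\epsilon)$ and fix a small $\gamma>0$.

**Step 1: an integer block.** On $L_0$ users, take the $k_0$ rows $(l^j)_{1\le l\le L_0}$, for $0\le j<k_0$. If $p_1,\dots,p_{L_0}$ changes value fewer than $k_0$ times, some polynomial of degree less than $k_0$ has sign $s_l$ at each $l$. Its coefficient vector satisfies (8) for every user, so LP determines the block.

The number of changes is $(\beta_0+o(1))L_0$ in probability. We can therefore fix $L_0$ and $k_0\le(\beta_0+\gamma)L_0$ so that the block fails with probability at most $\gamma/2$.

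**Step 2: exponentially small failure probability.** Cover $L$ users by disjoint blocks, where $L$ is a large multiple of $L_0$. Choose a prime $P\in(L,2L]$, and append the rows $(l^j\bmod P)_{1\le l\le L}$ for $0\le j<\lceil\gamma L\rceil$. Any $\lceil\gamma L\rceil$ columns of the appended rows are independent modulo $P$, and hence over $\mathbb R$.

LP now determines all $L$ users unless the failed blocks contain more than $\gamma L$ users. That event has probability at most $e^{-c_2L}$, with $c_2>0$ independent of $L$. For large $L$, the resulting matrix $V$ has $k\le(\beta_0+3\gamma)L$ rows and entries in $\{0,\dots,2L\}$.

**Step 3: entries in $\{0,1\}$.** Let $s=\lceil\log_2(2L)\rceil+1$ and $D=3s$. The users are the pairs $(S,l)$ with $S\subseteq[D]$, $|S|\ge s$ and $l\in[L]$. The articles are the pairs $(T,j)$ with $T\subseteq[D]$ and $j\in[k]$.

For each $S,j,l$, choose a family $\mathcal F_{S,j,l}$ of exactly $V_{jl}$ even-sized subsets of $S$. This is possible because $2^{|S|-1}\ge2L$. Push article $(T,j)$ to user $(S,l)$ when $T\cap S\in\mathcal F_{S,j,l}$.

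For $|S|\ge s$, consider the row combination
$$\sum_{T\subseteq S}(-1)^{|T|}\,\mathrm{row}(T,j).$$
Its coefficient at user $(S,l)$ is $V_{jl}$. Its coefficient at $(S',l)$ is zero unless $S\subseteq S'$, because toggling an element of $S\setminus S'$ cancels the terms in pairs.

Take the sets $S$ in order of decreasing size. Once the users of all larger sets are determined, every point of $\mathcal P$ satisfies the equations of $V$ on the users $(S,\cdot)$. So LP determines all users, except with probability at most $2^De^{-c_2L}=O(L^3e^{-c_2L})$.

The fraction of subsets of $[D]$ of size at least $D/3$ tends to one. For large $L$ we thus have a finite push design with ratio at most $\beta_0+4\gamma$ and arbitrarily small failure probability.

**Step 4: exact recovery for large $n$.** Apply Lemma 1 to a regular random push of load three and ratio at most $\gamma$. This gives designs with no nonempty stopping set of size at most $\alpha n$, where $\alpha$ depends only on $\gamma$. Fix $L$ so that the design of Step 3 fails with probability less than $\alpha/2$.

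Cover the $n$ users by disjoint copies of the design of Step 3, and add the articles of the load-three design. Any users left over for reasons of divisibility, a bounded number, each receive an article of their own.

Solve the constant-size LP of each copy. With probability tending to one, at most $\alpha n$ users remain. They contain no nonempty stopping set of the load-three design, so its equations determine them one at a time.

Every deduction is valid throughout $\mathcal P$, so $U=\emptyset$. The running time is $O(n)$, the load is bounded, and the ratio is at most $\beta_0+5\gamma+o(1)$. Since $\gamma$ was arbitrary, (ii) follows. ∎

## 7. REFERENCES

K. L. Clarkson and P. W. Shor. 1989. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien. 2023. The rank of sparse random matrices. *Random Structures Algorithms* 62, 68–130. arXiv:1906.05757.

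D. L. Donoho and J. Tanner. 2010. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.* 43, 522–541.

S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander. 2017. Compressed sensing for finite-valued signals. *Linear Algebra Appl.* 532, 570–613.

S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke. 2017. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory* 63, 4298–4316.

S. Kudekar, T. Richardson, and R. Urbanke. 2011. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory* 57, 803–834.

B. Lindström. 1965. On a combinatorial problem in number theory. *Canad. Math. Bull.* 8, 477–490.

Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar, and A. Kabbani. 2008. Counter braids: a novel counter architecture for per-flow measurement. *ACM SIGMETRICS Perform. Eval. Rev.* 36, 1, 121–132.

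O. L. Mangasarian and B. Recht. 2011. Probability of unique integer solution to a system of linear equations. *European J. Oper. Res.* 214, 27–30.

M. M. Mashauri, A. Graell i Amat, and M. Lentmaier. 2023. Low-density parity-check codes and spatial coupling for quantitative group testing. In *Proc. IEEE ISIT*.

C. McDiarmid. 1981. General percolation and random graphs. *Adv. Appl. Probab.* 13, 40–60.

T. Richardson and R. Urbanke. 2008. *Modern Coding Theory*. Cambridge University Press.

E. Rosnes and A. Graell i Amat. 2016. Asymptotic analysis and spatial coupling of counter braids. arXiv:1602.06199.

N. Ruozzi. 2012. The Bethe partition function of log-supermodular graphical models. In *Advances in Neural Information Processing Systems 25*.

I. Sason and R. Urbanke. 2003. Parity-check density versus performance of binary linear block codes over memoryless symmetric channels. *IEEE Trans. Inform. Theory* 49, 1611–1635.

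M. Stojnic. 2016. Box constrained $\ell_1$ optimization in random linear systems – asymptotics. arXiv:1612.06835.

D. Su and Y. Lu. Infer user preferences from aggregate measurements: a novel message passing algorithm for privacy attack. Extended abstract.

U. Wagner. 2006. On a geometric generalization of the upper bound theorem. In *Proc. IEEE FOCS*, 635–645.

J. G. Wendel. 1962. A problem in geometric probability. *Math. Scand.* 11, 109–111.

R. O. Winder. 1966. Partitions of $N$-space by hyperplanes. *SIAM J. Appl. Math.* 14, 811–818.

A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. 2014. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inform. Theory* 60, 6943–6965.

T. Zaslavsky. 1975. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* 154.
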